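# A short proof of unbiasedness for Graphical Least Square Estimation under forward and backward linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the unbiasedness theorem of Aldahmani, Dai and Zhang for the graphical least squares estimator on a fixed decomposable graph. Apart from exogenous errors and the existence of the inverses and means involved, we assume only the two relations that the original proof uses: the conditional mean of each clique given its predecessors, and that of the predecessors given the clique, are both linear in the separator. The proof tests the estimator on a triangular basis, where every clique but one contributes zero. It needs neither induction nor the earlier two-clique theorem, and it also shows that the hybrid ridge estimator is unbiased outside the penalized clique. The backward relation is missing from the published hypothesis, and an explicit example shows that the theorem is false without it. It can be omitted when the residuals are independent and normal.

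**Keywords:** Decomposable Graph; Graphical Least Squares; Random Design; Ridge Regression; Unbiased Estimation.

## 1 Introduction

### 1.1 Graphical least squares and its relation with portfolio selection

The weights of a sample tangency portfolio are proportional to certain least squares coefficients (Britten-Jones, 1999). Markets often have more assets than recorded periods, which is one reason to study the model

$$\boldsymbol y=\mathbf x\boldsymbol\beta+\boldsymbol\epsilon \tag{1}$$

when the $N\times v$ covariate matrix $\mathbf x$ has $N<v$.

In this case $\mathbf x'\mathbf x$ is singular. The graphical least squares estimator (GLSE) of Aldahmani and Dai (2015) inverts only the blocks indexed by the cliques and separators of a decomposable graph. Its hybrid version (HGLSE) adds a ridge penalty on one clique. Both are developed in Aldahmani (2017) and in Aldahmani, Dai and Zhang (2019), which we call ADZ.

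### 1.2 The unbiasedness theorem and its difficulties

Theorem 2.1 of ADZ states that the GLSE is unbiased for any number of cliques. Their proof, the closest work to ours, is an induction over the cliques. It takes its base case from Aldahmani and Dai (2015), and each step expands block matrices and cancels the cross terms. A second block calculation handles the HGLSE with two cliques. The general HGLSE is then stated as a consequence, without details. We know of no shorter earlier proof.

The deterministic counterpart of the theorem is the local inverse formula for matrices whose inverse has a decomposable pattern (Lauritzen, 1996). Johnson and Lundquist (1998) also obtain this formula by iterating a two-clique case, and Strang and MacNamara (2016) discuss its relation with triangular factors. We do not use the formula.

There is also a difficulty in the statement. The proof in ADZ uses a forward and a backward linear regression across each separator, and treats the second as a consequence of the printed hypothesis. That implication fails, and the theorem as printed is false (Proposition 4.1). We therefore prove it under the two relations that its original proof uses. Like that proof, ours allows any decomposable graph and requires neither normality nor independent rows.

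### 1.3 The new proof and paper structure

The mean of the estimator is linear in $\boldsymbol\beta$, so unbiasedness can be checked on any basis. We choose the basis for which $\mathbf x\boldsymbol\beta$ is the residual of one covariate on the separator of the first clique containing it. Earlier cliques then contribute nothing by the forward relation, and later cliques contribute nothing by the backward relation. The remaining clique fits the residual exactly.

This basis is the classical one of recursive regression (see Wermuth, 1980). Our contribution is to use it in place of the induction, its base case and the separate hybrid calculation.

Section 2 sets up the notation and states the main theorem. Section 3 treats the HGLSE, Section 4 compares our conditions with the printed ones, and Section 5 concludes. The proofs are in the appendices, and Appendix A contains the whole proof of the main theorem.

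## 2 Preliminaries

### 2.1 Notation

Let $g$ be a fixed decomposable graph on $V=\{1,\dots,v\}$, with cliques $C_1,\dots,C_q$ in a perfect ordering (Lauritzen, 1996). Put $H_0=\emptyset$ and

$$H_k=C_1\cup\dots\cup C_k,\qquad S_k=C_k\cap H_{k-1},\qquad R_k=C_k\setminus H_{k-1}.$$

The sets $S_k$ are the separators, with $S_1=\emptyset$, and $R_1,\dots,R_q$ partition $V$. No other fact about graphs will be needed.

In (1), $\mathbf x$ is random, with integrable entries and a law that does not depend on $\boldsymbol\beta$, and $\mathrm E(\boldsymbol\epsilon\mid\mathbf x)=\mathbf 0$. The coordinate vectors of $\mathbb R^v$ are $\boldsymbol e_1,\dots,\boldsymbol e_v$. A vector is *supported in* $U\subseteq V$ if its entries outside $U$ are zero.

Write $\mathbf x_U$ for the columns indexed by $U$, and $ssd_U=\mathbf x_U'\mathbf x_U$. The symbol $[\,\cdot\,]^\Gamma$ pads a matrix with zeros to size $v\times v$. Least squares regression on $\mathbf x_U$ is given by the matrix

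$$\mathbf L_U=[(ssd_U)^{-1}]^\Gamma\mathbf x',\qquad \mathbf L_\emptyset=\mathbf 0 .$$

It depends only on $\mathbf x_U$. Since $(ssd_U)^{-1}\mathbf x_U'\mathbf x_U$ is the identity,

$$\mathbf L_U\mathbf x\boldsymbol b=\boldsymbol b\quad\text{for every }\boldsymbol b\text{ supported in }U. \tag{2}$$

We also use the usual rule for conditioning. If $\mathbf M$ is a function of $\mathbf x_U$, and $\boldsymbol z$ and $\mathbf M\boldsymbol z$ are integrable, then

$$\mathrm E(\mathbf M\boldsymbol z)=\mathrm E\{\mathbf M\,\mathrm E(\boldsymbol z\mid\mathbf x_U)\}. \tag{3}$$

### 2.2 Basic idea

The GLSE is

$$\hat{\boldsymbol\beta}^g=\Big[\sum_{k=1}^q[(ssd_{C_k})^{-1}]^\Gamma-\sum_{k=2}^q[(ssd_{S_k})^{-1}]^\Gamma\Big]\mathbf x'\boldsymbol y. \tag{4}$$

Pairing each clique with its separator gives

$$\hat{\boldsymbol\beta}^g=\sum_{k=1}^q\mathbf D_k\boldsymbol y,\qquad \mathbf D_k=\mathbf L_{C_k}-\mathbf L_{S_k}. \tag{5}$$

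The first condition says that these terms and their means exist.

**Condition 2.1.** *For every clique or nonempty separator $U$, the matrix $ssd_U$ is almost surely invertible, and $\mathbf L_U\mathbf x$ and $\mathbf L_U\boldsymbol\epsilon$ are integrable.*

This is implicit in ADZ, who require $N>\max_k|C_k|$ for the sake of the inverses and then take expectations term by term.

**Condition 2.2.** *For $k=2,\dots,q$ there are constant matrices $\mathbf r_k$ and $\mathbf t_k$ satisfying the forward relation*

$$\mathrm E(\mathbf x_{R_k}\mid\mathbf x_{H_{k-1}})=\mathbf x_{S_k}\mathbf r_k \tag{6}$$

*and the backward relation*

$$\mathrm E(\mathbf x_{H_{k-1}}\mid\mathbf x_{C_k})=\mathbf x_{S_k}\mathbf t_k. \tag{7}$$

*The right-hand sides are zero when $S_k$ is empty.*

**Theorem 2.1.** *Under Conditions 2.1 and 2.2, $\mathrm E(\hat{\boldsymbol\beta}^g)=\boldsymbol\beta$ for every $\boldsymbol\beta\in\mathbb R^v$.*

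*Proof.* See Appendix A. □

**Remark 1.** In Appendix A of ADZ, relation (6) is the step from their equation (22) to (23), and relation (7) is the step from their equation (28) to (27). We use (7) only to obtain $\mathrm E(\mathbf D_k\mathbf x_{H_{k-1}})=\mathbf 0$, which is equivalent to their (27). Any other assumption giving that identity would serve equally well.

## 3 The hybridized GLSE

Throughout this section the penalty $\lambda>0$ is fixed. We call a coordinate of an estimator *biased* if its bias is a nonzero linear function of $\boldsymbol\beta$, so that the bias vanishes only on a hyperplane. No more can be asked, since the estimators below have mean zero at $\boldsymbol\beta=\mathbf 0$.

### 3.1 HGLSE with two cliques

Let $A,B,C$ partition $V$, and let the cliques be $A\cup B$ and $B\cup C$. Penalizing the second clique gives

$$\hat{\boldsymbol\beta}^h=\Big(\mathbf L_{A\cup B}+[(ssd_{B\cup C}+\lambda\mathbf I)^{-1}]^\Gamma\mathbf x'-\mathbf L_B\Big)\boldsymbol y. \tag{8}$$

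**Theorem 3.1.** *Suppose that Condition 2.1 holds for the sets $A\cup B$ and $B$, and that $\mathrm E(\mathbf x_C\mid\mathbf x_{A\cup B})=\mathbf x_B\mathbf r$ for a constant matrix $\mathbf r$. Then $\hat{\boldsymbol\beta}^h_A$ is unbiased, and each coordinate in $B\cup C$ is biased.*

*Proof.* This is the case $q=p=2$ of Proposition 3.1 below. □

The proof of Theorem 3.1 in ADZ uses $\mathrm E(\mathbf x_C\mid\mathbf x_B)=\mathbf x_B\mathbf r$ and the conditional independence of $\mathbf x_A$ and $\mathbf x_C$ given $\mathbf x_B$. Together these imply the relation assumed here.

### 3.2 The general form of HGLSE

Let $C_p$ be the penalized clique, which may have more than $N$ elements. With $\mathbf W=[(ssd_{C_p}+\lambda\mathbf I)^{-1}]^\Gamma$, the HGLSE is

$$\hat{\boldsymbol b}^g=\sum_{k\ne p}\mathbf D_k\boldsymbol y+(\mathbf W\mathbf x'-\mathbf L_{S_p})\boldsymbol y. \tag{9}$$

**Condition 3.1.** *Condition 2.1 holds for all separators and for all cliques other than $C_p$. Relation (6) holds for all $k\ge2$, and relation (7) holds for all $k\ge 2$ other than $p$.*

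**Proposition 3.1.** *Under Condition 3.1, the coordinates of $\hat{\boldsymbol b}^g$ outside $C_p$ are unbiased, and each coordinate in $C_p$ is biased.*

*Proof.* See Appendix B. □

## 4 Discussion on the conditions

The proofs of the preceding results do not depend on this section, which explains why (7) appears in Condition 2.2. The hypothesis printed in ADZ is

$$\begin{gathered}
\mathbf x_{C_1\setminus S_2}=\mathbf x_{S_2}\mathbf r_1+\boldsymbol\xi_1,\qquad \mathbf x_{R_k}=\mathbf x_{S_k}\mathbf r_k+\boldsymbol\xi_k,\\
(\boldsymbol\xi_k,\dots,\boldsymbol\xi_q)\perp(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{k-1})\mid\mathbf x_{S_k},\qquad k=2,\dots,q,
\end{gathered} \tag{10}$$

with constant coefficient matrices and residuals of mean zero. Their proof also treats each residual as independent of the earlier covariates, which gives (6). Even with this addition the hypothesis is insufficient.

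**Proposition 4.1.** *There is a model with $N=4$, $v=5$ and a connected decomposable graph with three cliques, each of size less than $N$, such that:*

*(a) the rows of $\mathbf x$ are independent and identically distributed with mean zero;*

*(b) Condition 2.1 and (10) hold, and $\mathbf x_{S_2},\boldsymbol\xi_1,\boldsymbol\xi_2,\boldsymbol\xi_3$ are mutually independent;*

*(c) the GLSE is biased, and the HGLSE with $p=1$ has a biased coordinate outside $C_1$.*

*Proof.* See Appendix C. □

In two natural cases, however, the backward relation need not be assumed.

**Proposition 4.2.** *Under Condition 2.1 and (10), the GLSE is unbiased if either*

*(a) $q=2$, and $\boldsymbol\xi_1$ and $\boldsymbol\xi_2$ have conditional mean zero given $\mathbf x_{S_2}$; or*

*(b) for each $k\ge2$, the matrix $\boldsymbol\xi_k$ is independent of $\mathbf x_{H_{k-1}}$ and has independent, identically distributed, centred normal rows.*

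*Proof.* See Appendix D. □

## 5 Conclusion

Under forward and backward linearity, the unbiasedness of the GLSE follows from the exact-fit identity (2) and conditioning, once the coefficients are written in the basis of residuals. The same calculation determines which coordinates of the HGLSE are unbiased, even when the penalized block is singular. The backward relation cannot be dropped in general.

These results concern a fixed graph, a fixed penalty and errors with $\mathrm E(\boldsymbol\epsilon\mid\mathbf x)=\mathbf 0$. They make no claim about graphs selected from the data, or about portfolio regressions in which this error condition fails.

## References

S. Aldahmani. *High-dimensional Linear Regression Problems via Graphical Models*. PhD thesis, University of Essex, 2017.

S. Aldahmani and H. Dai. Unbiased estimation for linear regression when $n<v$. *International Journal of Statistics and Probability*, 4(3):61, 2015.

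S. Aldahmani, H. Dai, and Q. Zhang. Hybrid graphical least square estimation and its application in portfolio selection. *Statistics and Its Interface*, 12(4):631–645, 2019. Equation numbers refer to the manuscript of May 22, 2019.

D. W. K. Andrews. A note on the unbiasedness of feasible GLS, quasi-maximum likelihood, robust, adaptive, and spectral estimators of the linear model. *Econometrica*, 54(3):687–698, 1986.

M. Britten-Jones. The sampling error in estimates of mean-variance efficient portfolio weights. *The Journal of Finance*, 54(2):655–671, 1999.

C. R. Johnson and M. Lundquist. Local inversion of matrices with sparse inverses. *Linear Algebra and its Applications*, 277:33–39, 1998.

N. C. Kakwani. The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association*, 62:141–142, 1967.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

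G. Strang and S. MacNamara. A local inverse formula and a factorization. arXiv:1610.01230, 2016.

N. Wermuth. Linear recursive equations, covariance selection, and path analysis. *Journal of the American Statistical Association*, 75:963–972, 1980.

## A Proof of Theorem 2.1

*Proof.* For $j\in R_m$, put

$$\boldsymbol u_j=\boldsymbol e_j-\sum_{i\in S_m}(\mathbf r_m)_{ij}\,\boldsymbol e_i ,$$

where the sum is empty if $m=1$. This vector is supported in $C_m$. When $V$ is listed in the order $R_1,\dots,R_q$, the $\boldsymbol u_j$ form a triangular matrix with unit diagonal, so they are a basis of $\mathbb R^v$. We claim that, for $j\in R_m$ and $\boldsymbol z=\mathbf x\boldsymbol u_j$,

$$\mathrm E(\mathbf D_k\boldsymbol z)=\begin{cases}\boldsymbol u_j,&k=m,\\ \mathbf 0,&k\ne m.\end{cases} \tag{11}$$

*Case $k\le m$.* We have $\mathrm E(\mathbf L_U\boldsymbol z)=\mathbf 0$ for each clique or separator $U\subseteq H_{m-1}$. For $m=1$ this holds because $U$ is empty. For $m\geq2$ it follows from (3), since (6) gives $\mathrm E(\boldsymbol z\mid\mathbf x_{H_{m-1}})=\mathbf 0$. This accounts for $C_1,\dots,C_{m-1}$ and $S_1,\dots,S_m$. The only term left is $\mathbf L_{C_m}\boldsymbol z$, which equals $\boldsymbol u_j$ by (2).

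*Case $k>m$.* Now $\boldsymbol z$ is a fixed combination of columns of $\mathbf x_{H_{k-1}}$. By (7), $\mathrm E(\boldsymbol z\mid\mathbf x_{C_k})=\mathbf x\boldsymbol b$ for some $\boldsymbol b$ supported in $S_k$. As $\mathbf D_k$ is a function of $\mathbf x_{C_k}$, (3) and (2) give

$$\mathrm E(\mathbf D_k\boldsymbol z)=\mathrm E(\mathbf L_{C_k}\mathbf x\boldsymbol b-\mathbf L_{S_k}\mathbf x\boldsymbol b)=\boldsymbol b-\boldsymbol b=\mathbf 0.$$

Summing (11) over $k$ shows that $\sum_k\mathrm E(\mathbf D_k\mathbf x)$ fixes a basis, so it is the identity. Since $\mathrm E(\mathbf D_k\boldsymbol\epsilon)=\mathbf 0$ by (3), equation (5) gives $\mathrm E(\hat{\boldsymbol\beta}^g)=\boldsymbol\beta$. □

## B Proof of Proposition 3.1

*Proof.* The singular values of $\mathbf W\mathbf x'$ have the form $s/(s^2+\lambda)$, so this matrix is bounded and $\hat{\boldsymbol b}^g$ is integrable. The error $\boldsymbol\epsilon$ again contributes zero to the mean, and the bias is linear in $\boldsymbol\beta$.

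For a given $k$, the proof of (11) uses only the matrices $\mathbf L_{C_k}$ and $\mathbf L_{S_k}$, relation (6), and relation (7) at that $k$. It therefore applies to every $k\ne p$. Thus $\mathbf T=\sum_{k\ne p}\mathrm E(\mathbf D_k\mathbf x)$ satisfies

$$\mathbf T\boldsymbol u_j=\boldsymbol u_j\quad(j\notin R_p),\qquad \mathbf T\boldsymbol u_j=\mathbf 0\quad(j\in R_p).$$

Hence $\boldsymbol\beta-\mathbf T\boldsymbol\beta$ is supported in $C_p$ for every $\boldsymbol\beta$. So is the last term of (9), and the coordinates outside $C_p$ are unbiased.

Next, $\mathbf T$ and $\mathrm E(\mathbf L_{S_p}\mathbf x)$ agree on vectors supported in $C_p$. Both send $\boldsymbol u_j$ to zero for $j\in R_p$, the latter by the first case in Appendix A. Both fix any vector supported in $S_p$, the former because such a vector is a combination of the $\boldsymbol u_j$ with $j\in H_{p-1}$, and the latter by (2). These two families span the vectors supported in $C_p$.

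For $i\in C_p$ and $\boldsymbol\beta=\boldsymbol e_i$, the mean of (9) therefore reduces to

$$\mathrm E(\hat{\boldsymbol b}^g)=\mathrm E(\mathbf W\mathbf x'\mathbf x)\boldsymbol e_i=\boldsymbol e_i-\lambda\,\mathrm E(\mathbf W)\boldsymbol e_i .$$

The bias of coordinate $i$ is then $-\lambda\,\mathrm E(W_{ii})$, which is negative because $ssd_{C_p}+\lambda\mathbf I$ is positive definite. □

## C Proof of Proposition 4.1

*Proof.* Take $C_1=\{1,2,3\}$, $C_2=\{2,3,4\}$ and $C_3=\{3,5\}$, so that $S_2=\{2,3\}$ and $S_3=\{3\}$. Let $\mathbf x_1,\mathbf x_3,\mathbf x_4,\boldsymbol\zeta,\boldsymbol\epsilon$ be standard normal vectors in $\mathbb R^4$. Let each entry of $\mathbf x_5$ equal $2$ with probability $1/3$ and $-1$ otherwise. Take all these entries to be independent, and set

$$x_{n2}=x_{n3}^2-1+\zeta_n,\qquad n=1,\dots,4.$$

Then (a) holds. So do (10) and the independence in (b), with all $\mathbf r_k=\mathbf 0$ and $(\boldsymbol\xi_1,\boldsymbol\xi_2,\boldsymbol\xi_3)=(\mathbf x_1,\mathbf x_4,\mathbf x_5)$.

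To check Condition 2.1, apply Gram–Schmidt to the columns of a clique or separator $U$, following the order $5,3,2,1,4$. We have $\|\mathbf x_5\|\ge2$. Given its predecessors, every other column is normal with identity covariance and is projected onto a space of dimension at least two. The reciprocal length of this projection has a bounded conditional moment of order $3/2$. The product of the lengths is $(\det ssd_U)^{1/2}$, so $(\det ssd_U)^{-1/2}$ has a finite moment of order $3/2$. For $i\in U$, row $i$ of $\mathbf L_U$ has squared norm $\det ssd_{U\setminus\{i\}}/\det ssd_U$. Since $\mathbf x$ and $\boldsymbol\epsilon$ have moments of all orders, Hölder's inequality gives the required integrability.

Now let $\boldsymbol\beta=\boldsymbol e_2$. Vertex 5 lies only in $C_3$, so the fifth coordinate of both estimators is $\boldsymbol h'\boldsymbol y$, where $\boldsymbol h'$ is the fifth row of $\mathbf L_{C_3}$.

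Condition on $\mathbf x_5$, put $\boldsymbol a=\mathbf x_5/\|\mathbf x_5\|$, and write $\mathbf x_3=\alpha\boldsymbol a+\boldsymbol w$ with $\boldsymbol w\perp\boldsymbol a$. Then $\alpha$ and $\boldsymbol w$ are independent and standard normal, on $\mathbb R$ and on $\boldsymbol a^\perp$ respectively. The vector $\boldsymbol h$ lies in the span of $\mathbf x_3$ and $\mathbf x_5$, with $\boldsymbol h'\mathbf x_5=1$ and $\boldsymbol h'\mathbf x_3=0$. Hence

$$\boldsymbol h=\frac1{\|\mathbf x_5\|}\Big(\boldsymbol a-\frac{\alpha\boldsymbol w}{\|\boldsymbol w\|^2}\Big).$$

The term $\boldsymbol a'\mathbf x_2$ has conditional mean zero. In the other term, expand $x_{n2}=(\alpha a_n+w_n)^2-1+\zeta_n$. By the symmetry of $\alpha$, only $2\alpha a_nw_n$ contributes. Since $\boldsymbol w\boldsymbol w'/\|\boldsymbol w\|^2$ has conditional mean $(\mathbf I-\boldsymbol a\boldsymbol a')/3$,

$$\mathrm E(\boldsymbol h'\boldsymbol y\mid\mathbf x_5)=-\frac{2}{3\|\mathbf x_5\|}\sum_{n=1}^4a_n(1-a_n^2)=\frac{8+6K-6K^2}{(3K+4)^2}.$$

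Here $K$ counts the entries of $\mathbf x_5$ equal to 2, so the first three power sums of $\mathbf x_5$ are $3K-4$, $3K+4$ and $9K-4$. As $K$ is binomial with parameters $4$ and $1/3$,

$$\mathrm E(\hat\beta^g_5)=\frac1{81}\Big(8+\frac{256}{49}-\frac{24}{25}-\frac{224}{169}-\frac14\Big)>0=\beta_5 .$$

This proves (c). □

## D Proof of Proposition 4.2

*Proof.* (a) Conditional independence gives $\mathrm E(\boldsymbol\xi_2\mid\mathbf x_{C_1})=\mathrm E(\boldsymbol\xi_2\mid\mathbf x_{S_2})=\mathbf 0$, and in the same way $\mathrm E(\boldsymbol\xi_1\mid\mathbf x_{C_2})=\mathbf 0$. These are (6) and (7), so Theorem 2.1 applies.

(b) Relation (6) holds, so only the case $k>m$ of Appendix A needs a new argument. We use a symmetry argument of the kind found in Kakwani (1967) and Andrews (1986).

Let $\mathbf O=2\mathbf x\mathbf L_{S_k}-\mathbf I$ be the orthogonal reflection that fixes the column space of $\mathbf x_{S_k}$. Given $\mathbf x_{H_{k-1}}$, both $\boldsymbol z$ and $\mathbf O$ are fixed, and $\mathbf O\boldsymbol\xi_k$ has the same law as $\boldsymbol\xi_k$. Replacing $\boldsymbol\xi_k$ by $\mathbf O\boldsymbol\xi_k$ turns $\mathbf x_{C_k}$ into $\mathbf O\mathbf x_{C_k}$, and hence $\mathbf L_{C_k}$ into $\mathbf L_{C_k}\mathbf O$. Averaging the two versions and using (2),

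$$\mathrm E(\mathbf L_{C_k}\boldsymbol z)=\mathrm E\Big(\mathbf L_{C_k}\frac{\mathbf I+\mathbf O}{2}\boldsymbol z\Big)=\mathrm E(\mathbf L_{C_k}\mathbf x\mathbf L_{S_k}\boldsymbol z)=\mathrm E(\mathbf L_{S_k}\boldsymbol z).$$

Thus $\mathrm E(\mathbf D_k\boldsymbol z)=\mathbf 0$, as required. □
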